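# RATE OF CONVERGENCE AND LOSS OF UNIQUENESS FOR AN INFINITE DIMENSIONAL PERIODIC RICCATI EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a periodic Riccati equation in Hilbert space when detectability is replaced by a growth bound $w$. If the control operator and control weight are the identity and the evolution operator is bounded by $\mu$, solutions approach the periodic one at the rate $T^{-1/\mu}$, and this rate cannot be improved. For stabilizable systems and continuous nondecreasing $w>1$, the bound $w$ guarantees uniqueness of the nonnegative periodic solution if and only if $\int^\infty dt/(tw(t))=\infty$.

**Key words.** Riccati equation, periodic control, detectability, rate of convergence

**AMS(MOS) subject classifications.** 49N10, 49N20, 93C25

**1. Introduction.** Let $A,B,M,N$ be $\tau$-periodic operator functions in Hilbert spaces. The minimization of

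$$\int[\langle M(t)y,y\rangle+\langle N(t)u,u\rangle]\,dt\quad\text{subject to}\quad y'=A(t)y+B(t)u \tag{1.1}$$

leads to the Riccati equation

$$Q'+A^*Q+QA-QRQ+M=0,\qquad R=BN^{-1}B^*. \tag{1.2}$$

Da Prato [3] proved that (1.2) has a nonnegative periodic solution when the system is stabilizable, by solving backward from the final value $0$ over longer and longer intervals. He proved uniqueness under detectability, that is, when the evolution operator of $A-K_1\sqrt M$ decays exponentially for some $K_1$. We ask how far the last hypothesis can be relaxed, and how fast the backward solutions then converge.

We assume only that this evolution operator is bounded by $w(t-s)$, where $w\ge1$ is continuous and nondecreasing. The answer is governed by

$$G_w(T)=\int_1^T\frac{dt}{t\,w(t)}. \tag{1.3}$$

The hypotheses are listed in §2. In §3 we show that, for a stabilizable system, the influence of the final value after a time $T$ is $O(e^{-\kappa G_w(T)})$ in operator norm, for some $\kappa>0$. Hence the nonnegative periodic solution is unique and globally attractive if $G_w(\infty)=\infty$. When $R=I$ and $K_1=0$ we obtain $\kappa=1$. When the evolution operator of $A$ is bounded by a constant $\mu$ and $0<aI\le R\le bI$, we obtain the rate

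$$T^{-\gamma},\qquad \gamma=\frac{2\sqrt{ab}}{(a+b)\mu+(b-a)\sqrt{\mu^2-1}}, \tag{1.4}$$

whatever the state weight $M\ge0$ may be.

In §4 we prove lower bounds by means of a system of two transport equations. The rate (1.4) is attained for all $\mu,a,b$. For each $w>1$ with $G_w(\infty)=\infty$, the constant $\kappa=1$ cannot be increased. For each $w>1$ with $G_w(\infty)<\infty$, there is an equation with $B=N=I$ and $K_1=0$ that has a continuum of nonnegative periodic solutions. Thus the uniqueness theorem of [3], for stabilizable systems, survives growth like $\log t$ but not growth like $(\log t)^{1+\varepsilon}$.

Under stabilizability and detectability the theory was developed further in [4], and convergence from the final value $0$ is exponential [12, Prop. 3.1]. For matrix equations without detectability see [5], [6]. There the position of the unobservable modes decides uniqueness, and polynomial growth does no harm. In infinite dimensions, the nonnegative solutions of the algebraic equation are studied in [1], and strong versions of stabilizability and detectability are used in [9]. For null controllable systems with $M=0$, uniqueness amounts to null controllability with vanishing energy, which is characterized in [10], [11] under spectral hypotheses. Slow decay for weakly observable hyperbolic problems is studied in [7]. Our estimates need no spectral or observability hypothesis. To our knowledge the exponent (1.4) and the threshold given by (1.3) are new also for constant coefficients.

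**2. Notation and hypotheses.** The state space $H$ and the control space $U$ are real Hilbert spaces; a complex space is treated as a real one. We write $|\cdot|$ for the norm of a vector and $\Sigma^+(H)$ for the bounded nonnegative self-adjoint operators. Linear evolution equations are understood in the mild sense. The evolution operator of a family $\Pi(t)$ is denoted by $U_\Pi(t,s)$.

The following hypotheses are in force throughout. They are those of [3, §2], with the continuity of $B^*$ made explicit.

(2.1) $A$ is $\tau$-periodic and has a strongly continuous evolution operator, with $U_A(t+\tau,s+\tau)=U_A(t,s)$. Its Yosida approximations $A_n$ exist for large $n$, and the solutions of $z'=A_nz+g$, $g\in L^2$, converge locally uniformly to that of $z'=Az+g$ with the same initial value.

(2.2) $B,B^*,M,N$ are bounded, strongly continuous and $\tau$-periodic. Moreover $M(t)\in\Sigma^+(H)$, $N(t)\in\Sigma^+(U)$, and $N$ is uniformly positive definite.

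A *solution* of (1.2) is a strongly continuous function $S$ with values in $\Sigma^+(H)$ such that, for $t\le T$ in its domain,

$$S(t)=U_A^*(T,t)S(T)U_A(T,t)+\int_t^TU_A^*(r,t)(M-SRS)(r)U_A(r,t)\,dr. \tag{2.3}$$

For each $L\in\Sigma^+(H)$ there is exactly one solution $\Lambda(t;T,L)$, $t\le T$, with value $L$ at $T$. The number $\langle\Lambda(t;T,L)x,x\rangle$ is the minimum of the cost (1.1) on $[t,T]$ plus $\langle Ly(T),y(T)\rangle$, subject to $y(t)=x$. In particular $\Lambda$ is nondecreasing in $L$ (see [3, §3]).

Stabilizability has its usual meaning:

(2.4) There are a strongly continuous $\tau$-periodic $K$ and constants $\mu_0,\omega>0$ such that $\|U_{A-BK}(t,s)\|\le\mu_0e^{-\omega(t-s)}$ for $t\ge s$.

Under (2.4) a $\tau$-periodic solution exists [3, Thm. 3.3], and the control $u=-Ky$ shows that

$$\|\Lambda(t;T,L)\|\le C(1+\|L\|),\qquad t\le T. \tag{2.5}$$

A *weight* is a continuous nondecreasing function $w:[0,\infty)\to[1,\infty)$. Our substitute for detectability is:

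(2.6) There is a strongly continuous $\tau$-periodic $K_1$ such that $\|U_{A-K_1\sqrt M}(t,s)\|\le w(t-s)$ for $t\ge s$.

Exact exponents will be obtained under the stronger hypothesis

$$\|U_A(t,s)\|\le w(t-s),\qquad aI\le R(t)\le bI,\qquad 0<a\le b. \tag{2.7}$$

It implies (2.6) with $K_1=0$. It also implies (2.4) with $K$ a large multiple of $N^{-1}B^*R^{-1}$, since a periodic evolution operator grows at most exponentially.

**3. Convergence to the periodic solution.** We need three lemmas. The first is a standard product rule.

LEMMA 3.1. *Let $S$ solve (1.2) and let $z_i'=Az_i+g_i$, with $g_1,g_2$ continuous. Then*

$$\frac d{dt}\langle Sz_1,z_2\rangle=\langle(SRS-M)z_1,z_2\rangle+\langle Sg_1,z_2\rangle+\langle Sz_1,g_2\rangle .$$

*Proof.* By the variation of constants formula, $t\mapsto U_A(r,t)z_i(t)$ has the continuous derivative $U_A(r,t)g_i(t)$ for $t\le r$. Insert (2.3) in $\langle Sz_1,z_2\rangle$ and differentiate. □

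The second estimates separately the effects of the radial and the transversal part of a forcing term.

LEMMA 3.2. *Assume $\|U_\Pi(t,s)\|\le w(t-s)$ for a weight $w$. Let $y'=\Pi y+g$ on $[0,T]$, with $g$ continuous and $y$ nowhere zero. Put $X=\langle g,y\rangle/|y|^2$ and $Y=|g-Xy|/|y|$. Then*

$$|y(t)|\le w(t)|y(0)|\exp\int_0^t\big(X+\sqrt{w^2-1}\,Y\big)\,dr. \tag{3.1}$$

*Proof.* We may suppose $w>1$, replacing $w$ by $w+\varepsilon$ and letting $\varepsilon\to0$. Put $\beta=Y/\sqrt{w^2-1}$ and $\rho(t)=\exp\int_0^t(\beta-X)\,dr$. The function $\rho y$ solves the same equation as $y$ with the forcing term $\rho(g-Xy+\beta y)$. The norm of this term is $\rho|y|\sqrt{Y^2+\beta^2}=w\beta\rho|y|$. Since $w$ is nondecreasing,

$$\rho|y|\le wZ,\qquad Z(t)=|y(0)|+\int_0^tw\beta\rho|y|\,dr .$$

Thus $Z'\le w^2\beta Z$. Integrating and dividing by $\rho$ gives (3.1). □

The third is the scalar inequality that produces the integral (1.3).

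LEMMA 3.3. *Let $m$ be a weight and $T,c\ge1$. Let $\eta>0$ and $k$ be continuous on $[0,T]$, and let $E\ge0$ be of class $C^1$, with $E(0)\le c$. Suppose that*

$$\eta^2E'\le-E^2-k^2,\qquad \eta(t)\le c\,m(t)\exp\int_0^t\frac{\sqrt{m^2-1}\,k-E}{\eta^2}\,dr. \tag{3.2}$$

*Then*

$$1+\int_0^T\eta^{-2}\,dt\ \ge\ \frac{e^{G_m(T)}}{2c^2e^{2c+2}}. \tag{3.3}$$

*Proof.* Set $s(t)=1+\int_0^t\eta^{-2}dr$ and $\sigma=\log s$, so that $dt=s\eta^2d\sigma$. For $\theta=sE$ and $\chi=sk$, the first inequality in (3.2) gives $d\theta/d\sigma\le\theta-\theta^2-\chi^2$. Define

$$f=\tfrac12\big[1+(1-2\theta)^2+4\chi^2\big],\qquad F(t)=\int_0^tf\,d\sigma .$$

Then $\frac12\le f\le1-2\,d\theta/d\sigma$. Since $\theta\ge0$ and $\theta(0)\le c$,

$$F(T)\le\log s(T)+2c. \tag{3.4}$$

By the Schwarz inequality,

$$1-2\theta+2\sqrt{m^2-1}\,\chi\le m\sqrt{(1-2\theta)^2+4\chi^2}\le mf .$$

The second inequality in (3.2) therefore gives $s\eta^2\le c^2m^2W$, where $W(t)=\exp\int_0^tm\,dF$. As $dW\ge\frac12mW\,d\sigma$, we obtain $dt\le2c^2m\,dW$, and hence $t\le2c^2m(t)W(t)$. In other words,

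$$\Theta(t):=\log(2c^2)+\log m(t)+\int_0^tm\,dF-\log t\ \ge0 .$$

On $[1,T]$ this function is continuous and of bounded variation. Since $1/m$ is nonincreasing, integration by parts yields

$$\int_1^T\frac{d\Theta}{m}\ge-\frac{\Theta(1)}{m(1)}\ge-\log(2c^2)-1-F(1).$$

On the other hand,

$$\int_1^T\frac{d\Theta}m=\frac1{m(1)}-\frac1{m(T)}+F(T)-F(1)-G_m(T).$$

It follows that $G_m(T)\le F(T)+2+\log(2c^2)$, and (3.4) gives (3.3). □

We now fix the notation for the next two proofs. The hypotheses are invariant under time translation, so it suffices to work on $[0,T]$ with $T\ge1$. Let

$$S_0=\Lambda(\cdot;T,0),\qquad S_1=\Lambda(\cdot;T,L),\qquad \Delta=S_1-S_0\ge0 .$$

For $|x|=1$, let $y'=(A-RS_0)y$, $y(0)=x$, and put

$$p=S_0y,\qquad q=\Delta y,\qquad E=\langle p,y\rangle,\qquad\varphi=\langle q,y\rangle .$$

If $z'=Az+j$ with $j$ continuous, Lemma 3.1 gives

$$\frac d{dt}\langle p,z\rangle=-\langle My,z\rangle+\langle p,j\rangle,\qquad \frac d{dt}\langle q,z\rangle=\langle S_1Rq,z\rangle+\langle q,j\rangle. \tag{3.5}$$

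Taking $z=y$ we find

$$E'=-\langle My,y\rangle-\langle Rp,p\rangle,\qquad\varphi'=\langle Rq,q\rangle. \tag{3.6}$$

Since $\|\Delta(0)\|$ is the supremum of $\varphi(0)$ over $|x|=1$, our task is to bound $\varphi(0)$. We may suppose $\varphi(0)>0$. Then $\varphi>0$ on $[0,T]$, and $y$ does not vanish.

THEOREM 3.4. *Assume (2.1), (2.2) and (2.7), and put*

$$m=\frac{(a+b)w+(b-a)\sqrt{w^2-1}}{2\sqrt{ab}}. \tag{3.7}$$

*There is a constant $C$, depending only on $a$, $b$, $w(1)$ and $\sup\|M\|$, such that*

$$\|\Lambda(t;T,L_1)-\Lambda(t;T,L_2)\|\le Ce^{-G_m(T-t)} \tag{3.8}$$

*for $T-t\ge1$ and all $L_1,L_2\in\Sigma^+(H)$. If $w\equiv\mu$, the right side is $C(T-t)^{-\gamma}$, with $\gamma$ given by (1.4).*

*Proof.* It is enough to treat $L_1=L$, $L_2=0$. The control $-N^{-1}B^*R^{-1}U_A(t,0)x$ produces the state $(1-t)U_A(t,0)x$, which vanishes at $t=1$. Extending this control by zero, we get

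$$E(0)+\varphi(0)\le C_1:=w(1)^2\big(\sup\|M\|+1/a\big).$$

At each time introduce the scalar product $[z_1,z_2]=\langle R^{-1}z_1,z_2\rangle$. Put $\eta=[y,y]^{1/2}$ and $g=-Rp$. Since $[g,y]=-E$, we can write

$$g=\eta^{-2}(-Ey+kz),\qquad k\ge0,\quad[y,z]=0,\quad[z,z]=\eta^2 .$$

(Where $k=0$, the terms containing $z$ are absent.) Then $E^2+k^2=\eta^2\langle Rp,p\rangle$. Hence $k$ is continuous, and (3.6) gives the first inequality in (3.2).

The quantities of Lemma 3.2 are

$$X=\frac{-E+kX_0}{\eta^2},\quad Y=\frac{kY_0}{\eta^2},\qquad\text{where}\quad X_0=\frac{\langle z,y\rangle}{|y|^2},\quad Y_0=\frac{|z-X_0y|}{|y|}.$$

Let $\Gamma$ be the Gram matrix of $y/\eta$, $z/\eta$ for the original scalar product. Its eigenvalues lie in $[a,b]$, so $\operatorname{tr}\Gamma\le2c_0\sqrt{\det\Gamma}$ with $c_0=(a+b)/(2\sqrt{ab})$. Now $1+X_0^2+Y_0^2=\operatorname{tr}\Gamma/\Gamma_{11}$ and $Y_0=\sqrt{\det\Gamma}/\Gamma_{11}$. Therefore $X_0^2+(Y_0-c_0)^2\le c_0^2-1$, and by the Schwarz inequality

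$$X_0+\sqrt{w^2-1}\,Y_0\le c_0\sqrt{w^2-1}+w\sqrt{c_0^2-1}=\sqrt{m^2-1}.$$

Since $\eta\le a^{-1/2}|y|$ and $w\le m$, Lemma 3.2 gives the second inequality in (3.2), with $c=\max(1,a^{-1/2},C_1)$.

Finally $\varphi^2\le\langle Rq,q\rangle\eta^2=\varphi'\eta^2$, so $\int_0^T\eta^{-2}dt\le1/\varphi(0)$. Thus

$$\varphi(0)\Big(1+\int_0^T\eta^{-2}dt\Big)\le C_1+1,$$

and Lemma 3.3 proves (3.8). □

We next allow $R$ to be degenerate and $K_1$ to be nonzero.

THEOREM 3.5. *Assume (2.1), (2.2), (2.4) and (2.6). There are $C,\kappa>0$ such that*

$$\|\Lambda(t;T,L)-\Lambda(t;T,0)\|\le C(1+\|L\|)^2e^{-\kappa G_w(T-t)} \tag{3.9}$$

*for $T-t\ge1$ and all $L\in\Sigma^+(H)$.*

*Proof.* The constants below do not depend on $T$, $L$, $x$ or the origin of time. We use (3.5) with

$$z(r)=U_{A-BK}(r,t)\zeta,\qquad j=-BKz,\qquad|\zeta|=1. \tag{3.10}$$

We have $p(T)=0$, and $|My|+|K^*B^*p|\le C\sqrt{-E'}$ by (3.6). Consequently

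$$|p(t)|\le C\int_t^Te^{-\omega(r-t)}\sqrt{-E'(r)}\,dr .$$

By Young's convolution inequality, $\int_t^T|p|^2dr\le CE(t)$.

Write $y'=(A-K_1\sqrt M)y+g$, where $g=K_1\sqrt My-Rp$ satisfies $|g|^2\le-CE'$. Put $h=(|p|^2+|g|^2)^{1/2}$ and $\eta=|y|$. Then, for some $C_2>0$,

$$\int_t^Th^2dr\le C_2E(t)\le C_2h(t)\eta(t).$$

Define

$$\tilde E(t)=\frac1{2C_2^2}\int_t^Th^2dr,\qquad k=\frac{h\eta}{2C_2},\qquad m=(2C_2+2)w .$$

Then $0\le\tilde E\le k$ and $\eta^2\tilde E'=-2k^2\le-\tilde E^2-k^2$. Also $\tilde E(0)\le C$ by (2.5). In the notation of Lemma 3.2,

$$\eta^2\big(X+\sqrt{w^2-1}\,Y\big)\le w|g|\eta\le2C_2wk\le\sqrt{m^2-1}\,k-\tilde E,$$

because $\sqrt{m^2-1}\ge m-1\ge2C_2w+1$. Lemmas 3.2 and 3.3 now give, with $\kappa=1/(2C_2+2)$,

$$1+\int_0^T|y|^{-2}dt\ge C^{-1}e^{\kappa G_w(T)}. \tag{3.11}$$

It remains to compare this integral with $1/\varphi(0)$. Let $v=q/\varphi$ and $d=\langle Rv,v\rangle^{1/2}$. From (3.6) and $|\Delta y|^2\le\|\Delta\|\varphi$ we have

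$$\int_0^Td^2\,dt=\int_0^T\frac{\varphi'}{\varphi^2}\,dt\le\frac1{\varphi(0)},\qquad\varphi|v|^2\le\|\Delta\|\le C(1+\|L\|). \tag{3.12}$$

For $z$ as in (3.10), the second identity in (3.5) becomes

$$\frac d{dr}\langle v,z\rangle=\langle S_1Rv-K^*B^*v-\varphi d^2v,\ z\rangle .$$

Each of the three vectors on the right has norm at most $C(1+\|L\|)d$. For the last one, use $\varphi d|v|\le C\varphi|v|^2$ and (3.12). Therefore

$$|v(t)|\le Ce^{-\omega(T-t)}|v(T)|+C(1+\|L\|)\int_t^Te^{-\omega(r-t)}d(r)\,dr .$$

Since $\langle v,y\rangle=1$, Young's inequality and (3.12) yield

$$\int_0^T|y|^{-2}dt\le\int_0^T|v|^2dt\le\frac{C(1+\|L\|)^2}{\varphi(0)}. \tag{3.13}$$

Together with (3.11) and $\varphi(0)\le C(1+\|L\|)$, this proves (3.9). □

COROLLARY 3.6. *Under the hypotheses of Theorem 3.5, suppose $G_w(\infty)=\infty$. Then (1.2) has exactly one solution $Q$ that is bounded on $\mathbb R$. It is $\tau$-periodic, and (3.9) holds with $Q(t)$ in place of $\Lambda(t;T,0)$. Under (2.7), the estimate (3.8) holds with $Q(t)$ in place of $\Lambda(t;T,L_2)$.*

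*Proof.* A periodic solution exists by (2.4). Every bounded solution satisfies $Q(t)=\Lambda(t;T,Q(T))$, so by (3.9) it equals $\lim_{T\to\infty}\Lambda(t;T,0)$. The estimates follow from the same identity. □

*Remark 3.7.* The identities (3.6) and the use of Young's inequality come from [3, Lemma 3.5 and Thm. 3.8]; here that inequality is applied to the adjoint variables. The bound on $\Gamma$ is the computation behind the classical inequalities of Kantorovich and Wielandt.

*Remark 3.8.* If $M=0$, then $S_0=0$ and $|y|\le w$. In this case (3.13) gives uniqueness as soon as $\int^\infty w^{-2}dt=\infty$, which allows growth like $\sqrt t$. The logarithmic threshold established below is therefore caused by the state weight.

*Example 3.9.* Take $y_t=\Delta_\xi y+u$ in $L^2(\mathbb R^n)$, where $\Delta_\xi$ is the Laplacian. Let $M$ and $N$ be multiplications by bounded continuous functions, $\tau$-periodic in $t$, with $M\ge0$ and $1/b\le N\le1/a$. If $M$ vanishes for large $|\xi|$, the system is not detectable: translating the initial datum to infinity shows that $\|U_{A-K_1\sqrt M}(t,0)\|\ge1$ for every $K_1$. Nevertheless (2.7) holds with $w\equiv1$. So the periodic solution is unique, and the distance to it after a time $T$ is $O(T^{-2\sqrt{ab}/(a+b)})$, uniformly in the final value.

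**4. Lower bounds and nonuniqueness.** We first construct a $2\times2$ Riccati equation on a half line $\xi\ge\xi_0$. Its coefficients are chosen so that the inequalities of §3 are nearly equalities. We write $\ell=\log\xi$. A prime denotes $d/d\xi$, and a dot denotes $d/d\ell=\xi\,d/d\xi$.

LEMMA 4.1. *Let $\lambda$ be a $C^2$ function such that, for large $\xi$,*

$$\ell^{-2}\le\lambda\le\lambda_0<1,\qquad-\lambda\le\dot\lambda\le0,\qquad\ddot\lambda=O(1). \tag{4.1}$$

*For every sufficiently large $\xi_0$ there are bounded continuous $2\times2$ matrix functions $F,M,Q$ and a vector function $p$ on $[\xi_0,\infty)$ with the following properties.*

(i) *The transition matrix $\Phi$ of $F$ satisfies, with $C$ independent of $\xi_0$,*

$$\|\Phi(\xi,\zeta)\|\le\min\Big\{\frac1{\lambda(\xi)},\ 1+C\,\frac{\xi-\zeta}{\zeta}\,\log^5\xi\Big\},\qquad\xi\ge\zeta\ge\xi_0 .$$

(ii) *$M$ and $Q$ are symmetric and positive definite, and*

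$$Q'+F^*Q+QF-Q^2+M=0,\qquad p'=-(F-Q)^*p. \tag{4.2}$$

(iii) *$|p(\xi_0)|\ge1$, and for some constant $C_*$,*

$$\langle Q^{-1}p,p\rangle\le C_*D,\qquad D(\xi)=\exp\int_{\xi_0}^\xi\lambda(r)\frac{dr}r. \tag{4.3}$$

*Proof.* We begin with $F$. Define

$$\nu=\frac{\sqrt{1-\lambda^2}}\lambda,\qquad\alpha=\frac12\Big(1-\lambda^2-\frac{\dot\lambda}\lambda\Big),\qquad h=\frac\alpha\nu,\qquad\varepsilon=\frac{h\ell^5}\xi .$$

By (4.1) we have $0<\alpha\le1$ and $h\le C\lambda$. Since $2h=\lambda\sqrt{1-\lambda^2}+|\dot\lambda|/\sqrt{1-\lambda^2}$, there is $C_0$ such that

$$h^2\le\tfrac14\lambda^2(1-\lambda^2)+C_0\lambda|\dot\lambda|. \tag{4.4}$$

Let

$$P=\begin{pmatrix}1&\nu\\0&0\end{pmatrix},\qquad\Pi=-\varepsilon(I-P)=\varepsilon\begin{pmatrix}0&\nu\\0&-1\end{pmatrix}.$$

The matrix $P$ is a projection of norm $1/\lambda$. Solving the triangular system, we find that the transition matrix of $\Pi$ is

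$$\Phi_\Pi(\xi,\zeta)=e^{-\int_\zeta^\xi\varepsilon}I+\int_\zeta^\xi\varepsilon(r)e^{-\int_\zeta^r\varepsilon}P(r)\,dr. \tag{4.5}$$

This is an average of $I$ and the $P(r)$. Its norm is thus at most $1/\lambda(\xi)$, and also at most $1+\int_\zeta^\xi(\varepsilon/\lambda)\,dr$.

Let $\Omega(\xi)$ be the rotation through the angle $\delta=\arcsin\ell^{-5}$, and put $F=\Omega^*\Pi\Omega-\Omega^*\Omega'$. Then $\Phi(\xi,\zeta)=\Omega(\xi)^*\Phi_\Pi(\xi,\zeta)\Omega(\zeta)$, which proves (i). Multiplying out gives

$$\begin{aligned}\xi F_{11}&=\alpha\cos\delta-h\sin\delta=\alpha+O(\ell^{-5}),\\ \xi F_{21}&=-h\cos\delta-\alpha\sin\delta-\dot\delta=-h+O(\ell^{-5}).\end{aligned} \tag{4.6}$$

Moreover $F_{12},F_{22}=O(\ell^5/\xi)$. Since $\dot\alpha,\dot h=O(\ell^2)$, we also have $F_{21}'=O(\ell^2/\xi^2)$.

We now choose $Q$. Regarding $\lambda$ as a function of $\ell$, put

$$J(\ell)=\int_\ell^\infty e^{-\int_\ell^r\lambda}\big[(C_0+1)|\dot\lambda(r)|+r^{-2}\big]\,dr .$$

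The bracket is integrable because $\lambda$ is monotone. Hence $J$ is nonnegative and bounded, and

$$\lambda J-\dot J=(C_0+1)|\dot\lambda|+\ell^{-2},\qquad\int^\infty\lambda J\,d\ell<\infty, \tag{4.7}$$

where the second assertion follows by integrating the first. Set

$$\theta=\frac{1-\lambda}2+J,\qquad q=\frac{\lambda\theta}\xi,\qquad v=F_{21},\qquad Q=\begin{pmatrix}q&v\\v&1\end{pmatrix}.$$

We have $q\ge(1-\lambda_0)/(2\xi\ell^2)$ and $v=O(1/\xi)$. Thus, for large $\xi$,

$$Q\ge\tfrac12\operatorname{diag}(q,1). \tag{4.8}$$

Define $M$ by the first equation in (4.2). Its entries are

$$\begin{aligned}M_{11}&=-q'-2qF_{11}+q^2-v^2,\\ M_{12}&=qv-v'-qF_{12}-v(F_{11}+F_{22})=O(\ell^5/\xi^2),\\ M_{22}&=1+v^2-2vF_{12}-2F_{22}=1+o(1).\end{aligned}$$

All of them are bounded. Note that $\theta(\theta+\lambda)=\frac14(1-\lambda^2)+J+J^2$ and $\dot\theta=\frac12|\dot\lambda|+\dot J$. Using (4.6), (4.4) and (4.7) in turn, we get

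$$\begin{aligned}\xi^2M_{11}&=-\lambda\dot\theta+\lambda^2\theta(\theta+\lambda)-h^2+O(\ell^{-5})\\ &\ge\lambda\big[\lambda J-\dot J-(C_0+\tfrac12)|\dot\lambda|\big]-C\ell^{-5}\\&\ge\ell^{-4}-C\ell^{-5}.\end{aligned}$$

Therefore $M_{11}>0$ and $M_{11}M_{22}>M_{12}^2$ on $[\xi_0,\infty)$, if $\xi_0$ is large. So $M$ is positive definite.

It remains to find $p$. The matrix $F-Q$ is upper triangular. Hence $p=p_1(1,\rho)$ solves the second equation in (4.2) if

$$p_1=\exp\int_{\xi_0}^\xi(q-F_{11})\,dr,\qquad\rho'=(1-F_{22}+F_{11}-q)\rho-(F_{12}-v).$$

The coefficient of $\rho$ tends to $1$ and the last term is bounded. Integrating from $+\infty$ thus gives a bounded solution $\rho$, which we choose. By (4.6),

$$\frac d{d\ell}\log(\xi p_1^2)=1+2\lambda\theta-2\alpha+O(\ell^{-5})=\lambda+\frac{\dot\lambda}\lambda+2\lambda J+O(\ell^{-5}).$$

By (4.7) this implies $\xi p_1^2\le C\lambda D$. Finally (4.8) gives $\langle Q^{-1}p,p\rangle\le Cp_1^2/q\le CD/\theta$, and $\theta\ge(1-\lambda_0)/2$. □

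We turn this matrix equation into an operator equation with constant coefficients by treating $\xi$ as a space variable. This is the evolution semigroup construction of Howland [8]; see also [2]. Constant coefficients satisfy (2.1) for every $\tau$.

THEOREM 4.2. *Let $w$ be a weight with $w(0)>1$. There are a Hilbert space $H=U$, a generator $A$ with $\|e^{tA}\|\le w(t)$, and $M\in\Sigma^+(H)$ such that (1.2), with $B=N=I$, has the following properties.*

(i) *There are a constant solution $Q$ and $c>0$ such that, for large $T$,*

$$\|Q-\Lambda(0;T,0)\|\ge c\exp\Big(-G_w(T)-12\int_e^T\frac{dt}{t\,w(t)\log t}\Big). \tag{4.9}$$

(ii) *If $w\equiv\mu$, the right side of (4.9) can be replaced by $cT^{-1/\mu}$.*

(iii) *If $G_w(\infty)<\infty$, there is a continuum of constant solutions. For every $\tau>0$ there is also a continuum of nonconstant $\tau$-periodic solutions.*

*Proof.* If $w\equiv\mu$, take $\lambda=1/\mu$. Otherwise put $\sigma=\xi\ell^{-6}$, which increases for $\ell\ge6$. Let $f(\ell)=1/w(\sigma)$ for $\ell\ge6$ and $f(\ell)=f(6)$ for $\ell<6$, and define

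$$\lambda=\ell^{-2}+\lambda_1,\qquad\lambda_1(\ell)=\int_0^\infty re^{-r}f(\ell-r)\,dr .$$

The function $\lambda_1$ is nonincreasing, and

$$f\le\lambda_1\le1/w(0),\qquad\dot\lambda_1+\lambda_1\ge0,\qquad\ddot\lambda_1+2\dot\lambda_1+\lambda_1=f .$$

Hence (4.1) holds, and integrating the last equation gives $\int^\infty(\lambda-f)\,d\ell<\infty$. Under the substitution $t=\sigma$ we have $dt/t=(1-6/\ell)\,d\ell$ and $t\le\xi$. So $d\ell\le(1+12/\log t)\,dt/t$ for large $\ell$. It follows that, for any fixed large $\xi_0$ and all large $T$,

$$\log D(\xi_0+T)\le C+G_w(T)+12\int_e^T\frac{dt}{t\,w(t)\log t}. \tag{4.10}$$

In the constant case we have simply $D(\xi)=(\xi/\xi_0)^{1/\mu}$.

Apply Lemma 4.1. In $H=L^2(\xi_0,\infty;\mathbb R^2)$ consider the system

$$y_t+y_\xi=F(\xi)y+u,\qquad y(t,\xi_0)=0, \tag{4.11}$$

with the state weight given by multiplication by $M(\xi)$. Its generator $A$ is a bounded perturbation of the generator of right translations. We have

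$$(e^{tA}y)(\xi)=\Phi(\xi,\xi-t)y(\xi-t)\quad\text{for }\xi\ge\xi_0+t, \tag{4.12}$$

and $(e^{tA}y)(\xi)=0$ for $\xi<\xi_0+t$.

We check that $\|e^{tA}\|\le w(t)$ by means of Lemma 4.1(i). For constant $w$ this is immediate. In the other case, if $t\ge\sigma(\xi)$, then

$$\|\Phi(\xi,\xi-t)\|\le1/\lambda(\xi)\le w(\sigma(\xi))\le w(t).$$

If $t<\sigma(\xi)$, the same norm is at most $1+2C/\ell$. This is less than $w(0)$ when $\xi_0$ is large.

Let $S(t,\xi)$ be a bounded continuous nonnegative matrix function that solves the matrix Riccati equation in (4.2) along each line $\xi-t=\text{const}$. By (4.12), identity (2.3) for the multiplication operators $S(t,\cdot)$ is the variation of constants formula on these lines. So these operators solve (1.2). In particular multiplication by $Q(\xi)$ is a constant solution. Likewise $\Lambda(t;T,0)$, $0\le t\le T$, is multiplication by the function $S^T(t,\xi)$ of this kind that vanishes at $t=T$.

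For $\beta>0$ put

$$Q_\beta(\xi)=Q(\xi)-\frac{p(\xi)p(\xi)^*}{\beta+\int_{\xi_0}^\xi|p|^2dr}. \tag{4.13}$$

By (4.2), the difference $Z=Q_\beta-Q$ satisfies $Z'+(F-Q)^*Z+Z(F-Q)-Z^2=0$. Thus $Q_\beta$ solves the same matrix Riccati equation as $Q$. Since $pp^*\le\langle Q^{-1}p,p\rangle Q$, it follows from (4.3) that

$$0\le Q_\beta(\xi)\le Q(\xi)\quad\text{whenever}\quad\beta\ge C_*D(\xi). \tag{4.14}$$

Take $\beta=C_*D(\xi_0+T)$. Then $Q_\beta\ge0$ on $[\xi_0,\xi_0+T]$, and monotonicity in the final value gives $S^T(0,\xi_0)\le Q_\beta(\xi_0)$. The norm of multiplication by a continuous matrix function is the supremum of its pointwise norms. Hence

$$\|Q-\Lambda(0;T,0)\|\ge\frac{|p(\xi_0)|^2}\beta\ge\frac1{C_*D(\xi_0+T)}.$$

This proves (ii) and, by (4.10), also (i).

If $G_w(\infty)<\infty$, then $D(\infty)<\infty$ by (4.10). By (4.14), the $Q_\beta$ with $\beta\ge C_*D(\infty)$ are distinct constant solutions. The parameter can also be chosen separately on each line. For every continuous $\tau$-periodic function $\beta(\cdot)\ge C_*D(\infty)$,

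$$S(t,\xi)=Q_{\beta(\xi-t)}(\xi)$$

is a $\tau$-periodic solution. It determines $\beta(\cdot)$, and it is nonconstant if $\beta(\cdot)$ is. This proves (iii). □

THEOREM 4.3. *Let $\mu\ge1$ and $0<a\le b$, and let $\gamma$ be given by (1.4). There is a system with constant coefficients that satisfies (2.7) with $w\equiv\mu$, and whose unique periodic solution $Q$ is constant and satisfies*

$$cT^{-\gamma}\le\|Q-\Lambda(0;T,0)\|\le CT^{-\gamma}$$

*for some $c,C>0$ and all large $T$.*

*Proof.* Uniqueness and the upper bound follow from Corollary 3.6.

Suppose first $\gamma=1$, that is, $\mu=1$ and $a=b$. Take $H=L^2(0,1)$, $A=0$, $B=\sqrt a\,I$, $N=I$, and let $M$ be multiplication by $\xi^2$. Then $Q=\xi/\sqrt a$ and $\Lambda(0;T,0)=Q\tanh(\sqrt a\,\xi T)$. Evaluation at $\xi=1/T$ gives the lower bound.

If $\gamma<1$, start from the system (4.11) for the constant weight $1/\gamma$. The projection $P$ is then constant. Its kernel and its range form an acute angle $\psi$, and

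$$\frac1\gamma=\|P\|=\frac1{\sin\psi}=\cosh\log\cot\frac\psi2 .$$

Formula (1.4) says that $1/\gamma=\cosh(\operatorname{arcosh}\mu+\log\sqrt{b/a})$. Let $V$ be the symmetric matrix with eigenvalue $\sqrt a$ along the bisector of the angle $\psi$, and eigenvalue $\sqrt b$ in the perpendicular direction. It maps that angle to an angle $\tilde\psi$ with

$$\cot(\tilde\psi/2)=\sqrt{a/b}\,\cot(\psi/2)=e^{\operatorname{arcosh}\mu}.$$

Hence $\|VPV^{-1}\|=1/\sin\tilde\psi=\mu$.

Take $V\Omega(\xi)y$ as the new state. By (4.5), the new transition matrices are averages of $I$ and $VPV^{-1}$, so the new semigroup is bounded by $\mu$. The new control operator is $V\Omega$, so $R=V^2$ lies between $aI$ and $bI$. The state weight and all solutions of the Riccati equation are transformed by one bounded invertible congruence. The lower bound thus follows from Theorem 4.2(ii). □

Combining Corollary 3.6 with Theorem 4.2(iii), we obtain the limit to which the uniqueness theorem of [3] can be extended by growth bounds.

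COROLLARY 4.4. *Let $\tau>0$ and let $w$ be a weight with $w(0)>1$. Equation (1.2) has exactly one $\tau$-periodic solution for every system satisfying (2.1), (2.2), (2.4) and (2.6) if and only if*

$$\int_1^\infty\frac{dt}{t\,w(t)}=\infty .$$

*Remark 4.5.* If $G_w(\infty)=\infty$, the last integral in (4.9) is $o(G_w(T))$. So for $B=N=I$ and $w(0)>1$, the exponent $G_w$ in (3.8) cannot be multiplied by any constant larger than $1$. The upper and lower bounds agree up to a constant factor when $w$ is constant or that integral stays bounded; we do not claim this for other weights. Theorem 4.3, with $\mu=1$ and $b/a\to\infty$, shows that $\kappa$ in Theorem 3.5 must depend on the system, even for contraction semigroups. The lower bounds apply to the successive approximations used in [3, Thm. 3.3], whose values at $0$ are $\Lambda(0;n\tau,0)$.

*Example 4.6.* Let $B=N=I$, $\mu>1$, and consider the class of systems with

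$$\|U_A(t,s)\|\le\mu\,[\log(e+t-s)]^r .$$

For $0\le r\le1$ the periodic solution is unique and attracts all solutions in norm. By Theorems 3.4 and 4.2, the slowest rate in the class is of exact order $T^{-1/\mu}$ if $r=0$. It is

$$\exp\Big(-(1+o(1))\frac{(\log T)^{1-r}}{\mu(1-r)}\Big)$$

if $0<r<1$, and it is of exact order $(\log T)^{-1/\mu}$ if $r=1$. For every $r>1$ the class contains an equation with a continuum of periodic solutions. □
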